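# Dual Discriminator GANs from Finite Samples: The Optimal Approximation Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized dual discriminator generative adversarial networks (GANs) are known to minimize a combination of an $f$-divergence and a reverse $f$-divergence, provided that the discriminators are unrestricted and all expectations are exact. We remove both assumptions and determine how much of this guarantee remains. For every pair of losses, we give a single-letter formula for the smallest factor within which the divergence can be minimized over $M$ generators, using finitely many samples from an arbitrary distribution. A min-max game with finitely many discriminators attains this factor with a sample size logarithmic in $M$, and no other method does better. We also characterize when the factor is finite. It equals $2+\sqrt2$ for the dual discriminator $\alpha$-GANs that induce the squared Hellinger distance, which settles an open problem in robust hypothesis testing. For the Jensen–Shannon divergence it equals $1/(1-\log_2\frac{1+\sqrt5}{2})$.

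## I. Introduction

A GAN [1] is usually justified by the divergence that it minimizes when the discriminator responds optimally. This is the Jensen–Shannon divergence for the vanilla GAN, and a general $f$-divergence for $f$-GANs [2]. For dual discriminator GANs (D2 GANs) [3], it is a sum of forward and reverse Kullback–Leibler divergences. Chandana, Srivastava, Kurri and Lalitha [4, Theorem 2] extended the last statement to arbitrary losses. Their reduction needs exact expectations and discriminators that can represent the unknown density ratio, and neither is available in training.

Existing finite-sample analyses of GANs measure error in a divergence weakened by the discriminator class [5], [6], or impose regularity on the data density [7]. Guarantees in the full divergence for arbitrary data are studied under the name of hypothesis selection, where a multiplicative loss is unavoidable. For total variation, Yatracos [8] obtained the factor 3. Bousquet, Kane and Moran [9] proved it optimal and asked which $f$-divergences admit a finite factor. For the Hellinger distance there are several robust tests and estimators [10]–[13], but the optimal factor has remained open even for two hypotheses. Modak, Balakrishnan and Suresh [14] prove the lower bound $2+\sqrt2$ for the squared distance, while the best upper bound they report is $3+2\sqrt2$, from Baraud's test [10]. To our knowledge, no finite optimal factor of this kind was known for an $f$-divergence other than total variation.

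Here we prove a sharp finite-sample, finite-capacity form of [4, Theorem 2]. We obtain the following results.

- D2 $\alpha$-GANs with $1/\alpha_1+1/\alpha_2=2$, played over an explicit finite class of discriminators, attain the optimal factor $2+\sqrt2$ for any number of generators (Theorem 1).
- For arbitrary losses, and in fact for every $f$-divergence, we determine the optimal factor and construct a game that attains it (Theorem 2).
- The factor is finite exactly when the divergence satisfies a doubling condition (Theorem 3).
- For many standard divergences the factor has a closed form, and it is attained by the original losses with clipped discriminator outputs (Theorem 4).

Section II fixes the setting. Sections III and IV treat D2 $\alpha$-GANs and general losses. Section V computes examples, and Section VI discusses limitations. Complete proofs are in the Appendix.

## II. Preliminaries

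### A. Generalized Dual Discriminator GANs

Let $P$ be the data distribution and $Q$ the generated distribution. For $c_1,c_2>0$ and $\ell_1,\ell_2:\mathbb R^+\to\mathbb R$, the value function of [4] is
$$V=\mathbb E_P[-c_1\ell_1(D_1)+\ell_2(D_2)-1]+\mathbb E_Q[\ell_2(D_1)-1-c_2\ell_1(D_2)].\tag{1}$$
D2 $\alpha$-GANs use $\ell_i(t)=\frac{\alpha_i}{\alpha_i-1}(1-t^{1-1/\alpha_i})$ with $\alpha_1<\alpha_2$. By [4, Theorem 2], the supremum of (1) over all discriminators is, up to a constant,
$$c_1\mathbf D_{f_{c_1}}(P\|Q)+c_2\mathbf D_{f_{c_2}}(Q\|P),\qquad f_c(u)=\sup_{t>0}\Big(-u\ell_1(t)+\frac{\ell_2(t)}c\Big).\tag{2}$$
We assume that $f_c$ is finite on $(0,\infty)$ and not affine. In terms of densities $p,q$, the integrand of (2) is
$$\sup_t\big(-c_1p\,\ell_1(t)+q\,\ell_2(t)\big)+\sup_t\big(p\,\ell_2(t)-c_2q\,\ell_1(t)\big).$$
Subtract from it a linear form that supports it at $(1,1)$, and call the result $d(p,q)$. We call this choice a *normalization*. It is unique if $d$ is differentiable at $(1,1)$. For every normalization,
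$$\mathbf D(P\|Q)=\int d(p,q)\,d\nu$$
equals (2) minus its value at $Q=P$, where $\nu$ is any dominating measure.

The function $d\not\equiv0$ is nonnegative, convex, positively homogeneous and lower semicontinuous on $[0,\infty)^2$. It is finite for $p,q>0$ and vanishes for $p=q$. Our general results use only these properties, so they hold for every $f$-divergence.

Put $A=d(1,0)$ and $B=d(0,1)$. We call $d$ *bounded* if $A+B<\infty$, which holds exactly when $\ell_1$ is bounded below and $\ell_2$ is bounded above. In that case $d$ is continuous and $d(p,q)\le Ap+Bq$.

### B. Approximation Factors

The generators form a known class $\mathcal Q=\{Q_1,\dots,Q_M\}$, $M\ge2$, on an arbitrary measurable space. Nothing is assumed about $P$. Let $\mathrm{opt}=\min_i\mathbf D(P\|Q_i)$.

A finite factor $C\ge1$ is *attainable* if, for all $M$ and $\epsilon,\delta\in(0,1)$, there is an $n$ with the following property. For every class of size $M$, some possibly randomized rule maps $n$ i.i.d. samples to $\hat Q\in\mathcal Q$ so that, for every $P$,
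$$\Pr\big[\mathbf D(P\|\hat Q)\le C\cdot\mathrm{opt}+\epsilon\big]\ge1-\delta .$$
The idealized game of [4] gives this guarantee with $C=1$ and $\epsilon=\delta=0$.

### C. Recursive Discriminators

Our games use payoffs $L_y(p,q)=a(y)p+b(y)q$, where $y$ ranges over a compact interval $I$ containing a point $y_0$ with $L_{y_0}=0$. For an $I$-valued discriminator $y(\cdot)$, let
$$S(y,Q)=\mathbb E_P[a(y(X))]+\mathbb E_Q[b(y(X))]=\int L_y(p,q)\,d\nu .$$
Let $\hat S(y,Q)$ be its empirical version, computed from $n$ samples of $P$ and $n$ independent samples of $Q$.

Fix versions of the likelihood ratios $r_{ij}=q_j/q_i\in[0,\infty]$, with $r_{ii}\equiv1$. A Borel map $\Gamma:I\times[0,\infty]\to I$ generates the discriminator classes
$$\mathcal D_0=\{y_0\},\qquad \mathcal D_{k+1}=\big\{x\mapsto\Gamma(y(x),r_{ij}(x)):\ y\in\mathcal D_k,\ 1\le i,j\le M\big\}.\tag{3}$$
These classes do not depend on $P$, and $|\mathcal D_k|\le M^{2k}$.

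When $q=q'=0$, we regard $q'/q=r$ as true for every $r$. We write $x^\pm=\max(\pm x,0)$. The constant $K$ may change from line to line, but it never depends on $P,\mathcal Q,n,k$ or $\delta$.

## III. Dual Discriminator $\alpha$-GANs from Finite Samples

Let $\alpha_1<\alpha_2$ satisfy $1/\alpha_1+1/\alpha_2=2$, and put $\gamma=1-1/\alpha_2$. Write the discriminators as
$$D_1=(\sqrt{c_1}\,t_1)^{1/\gamma},\qquad D_2=(\sqrt{c_2}/t_2)^{1/\gamma}.$$
With $L_t(p,q)=(1-1/t)p+(1-t)q$, substitution in (1) gives
$$V=\text{const}+\gamma^{-1}\big(\sqrt{c_1}\,S(t_1,Q)+\sqrt{c_2}\,S(t_2,Q)\big).\tag{4}$$
Hence $\mathbf D$ is a multiple of $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2d\nu$.

Set $\sigma=1/\sqrt2$, $I=[\sigma,2\sigma]$ and $y_0=1$, and define
$$\Gamma(t,r)=\text{the point of } I \text{ nearest to }\sqrt{\frac{\sigma+tr}{\sigma+1/t}}.\tag{5}$$
This map turns any discriminator against one generator into a discriminator against another.

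**Lemma 1.** *Let $t\in I$, $p,q,q'\ge0$, $q'/q=r$ and $t'=\Gamma(t,r)$. Then*
$$L_{t'}(p,q)-L_t(p,q')\ge\frac{(\sqrt p-\sqrt q)^2}{2+\sqrt2}-(\sqrt p-\sqrt{q'})^2.\tag{6}$$
*Moreover, $\log\Gamma(t,r)$ is a $\frac56$-Lipschitz function of $\log t$.*

*Proof sketch.* The difference of the two sides of (6) is a quadratic in $\sqrt p$, and the Cauchy–Schwarz inequality controls its coefficients. See Appendix A.

**Theorem 1.** *Let $k\ge1$, and let $\hat Q\in\mathcal Q$ solve the empirical D2 $\alpha$-GAN min-max problem with $t_1,t_2\in\mathcal D_k$. There is an absolute constant $K$ such that, for every $P$, with probability at least $1-\delta$,*
$$H(P,\hat Q)\le\sqrt{2+\sqrt2}\,\min_iH(P,Q_i)+K\sqrt{\Big(\frac56\Big)^k+\frac{k\log M+\log(1/\delta)}n}.\tag{7}$$
*Taking $k=\lceil6\log n\rceil$ shows that $2+\sqrt2$ is attainable.*

*Proof sketch.* Apply $\Gamma$ to the best discriminator against the best generator. If $\hat Q$ violated (7), the result would score higher against $\hat Q$ than the value of the game permits. The contraction property lets us delete the first layer and stay in $\mathcal D_k$. See Appendix B.

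**Remark 1.** Let $M=2$ and $Q_1\ne Q_2$, and suppose that $H^2(P,Q_2)\ge\kappa H^2(P,Q_1)$ with $\kappa>2+\sqrt2$. Then $H(P,Q_2)\ge H(Q_1,Q_2)/2$. So (7) forces $\hat Q=Q_1$ once its last term is below
$$\tfrac12\Big(1-\sqrt{(2+\sqrt2)/\kappa}\Big)H(Q_1,Q_2).$$
By [14, Theorem 2], for each $\kappa<2+\sqrt2$ there is a pair for which no test achieves this. The optimal slack factor, left open in [14], is therefore $2+\sqrt2$.

## IV. Generalized Dual Discriminator GANs from Finite Samples

Call a triple $(Z,U,U')$ of nonnegative, finitely valued random variables *admissible* if
$$U\overset{\text{law}}{=}U',\qquad \mathbb EU=1,\qquad\mathbb E[Z\mid U,U']=1 .$$
For bounded $d$, define
$$C^*=\inf\big\{C\ge1:\ \mathbb E\,d(Z,U)\le C\,\mathbb E\,d(Z,U')\text{ for all admissible triples}\big\},\tag{8}$$
with $\inf\emptyset=\infty$. This does not depend on the normalization. For unbounded $d$, put $C^*=\infty$.

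The losses used for training come from the dual of (8). For bounded $d$, a *$C$-certificate* is a continuous, convex, positively homogeneous function $\phi$ on $[0,\infty)^2$ such that $\phi(1,1)=0$ and
$$\mathbb E\big[d(Z,q)-C\,d(Z,q')\big]\le\phi(\mathbb EZ,q)-\phi(\mathbb EZ,q')\tag{9}$$
for all $q,q'\ge0$ and all finitely valued $Z\ge0$. By homogeneity and continuity, it suffices to check $\mathbb EZ=1$. Taking $Z\equiv q'$, and then $Z\equiv q$, shows that $d\le\phi\le Cd$.

**Lemma 2.** *Let $d$ be bounded. Then $C^*\ge2$. A finite $C\ge1$ satisfies $C\ge C^*$ if and only if some normalization of $d$ has a $C$-certificate.*

*Proof sketch.* After renormalization, (8) says that a certain edge weight has nonpositive sum along every cycle. The chain construction of Rockafellar [15] then gives a potential, which is convex. See Appendix C.

Given a certificate, we use the conjugate payoffs familiar from $f$-GANs [2]:
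$$\varphi(s)=\phi(s,1-s),\quad\varphi^*(y)=\max_{0\le s\le1}\big(ys-\varphi(s)\big),\quad L_y(p,q)=yp-\varphi^*(y)(p+q).\tag{10}$$
Then $L_y\le\phi$ and $L_0=0$, so we take $y_0=0$.

**Lemma 3.** *For each $\theta\in(0,1)$, there is a compact interval $I\ni0$ with $\max_{y\in I}L_y\ge\phi-\theta d$. For any such $I$, there is a Borel map $\Gamma$ such that*
$$L_{\Gamma(y,r)}(p,q)-L_y(p,q')\ge(1-\theta)d(p,q)-C\,d(p,q')\tag{11}$$
*whenever $y\in I$, $p,q,q'\ge0$ and $q'/q=r$.*

*Proof sketch.* Inequality (9) supplies a good response to each distribution of $p$. The minimax theorem gives one response that is good for all $p$. See Appendix D.

The game now charges the discriminator $\lambda>0$ for each layer:
$$\hat Q\in\arg\min_{Q\in\mathcal Q}\ \max_{k\ge0,\ y\in\mathcal D_k}\big(\hat S(y,Q)-k\lambda\big).\tag{12}$$
Since the payoffs are bounded, only finitely many discriminators can attain the maximum.

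**Theorem 2.** *Let $\ell_1,\ell_2,c_1,c_2$ be as in Section II-A.*

1. *A finite factor $C$ is attainable if and only if $C\ge C^*$.*
2. *Let $\phi$ be a $C$-certificate and $\eta>0$. There are $\theta$, $I$ and $K$, depending only on $d,\phi,C,\eta$, such that (12) with $\lambda=K\sqrt{\log(M/\delta)/n}$ satisfies*
$$\mathbf D(P\|\hat Q)\le(C+\eta)\,\mathrm{opt}+4\lambda\tag{13}$$
*with probability at least $1-\delta$, for every $P$ and $\mathcal Q$.*
3. *If $d(p,q)$ lies between two positive multiples of $(\sqrt p-\sqrt q)^2$, the same holds with $\lambda=K\log(M/\delta)/n$.*

*Proof sketch.* The penalty replaces the contraction used in Theorem 1. It limits the relevant depth to $O(\mathrm{opt}/\lambda)$, which makes the sampling error a small multiple of $\mathrm{opt}$. For the converse, we hide the fluctuations of $Z$ at a scale that $n$ samples cannot detect. This adapts the birthday argument of [9], [14], [16]. See Appendix E.

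**Theorem 3.** *Let $\omega_1(x)=d(1-x,1)$ and $\omega_2(x)=d(1,1-x)$. Then $C^*<\infty$ if and only if, for some normalization and some finite $K$,*
$$\omega_1(x)+\omega_2(x)\le K\min\{\omega_1(x/2),\omega_2(x/2)\}\qquad(0\le x\le1).\tag{14}$$
*In that case, a multiple of $d$ is itself a $C$-certificate for some finite $C$.*

*Proof sketch.* Condition (14) gives a relaxed triangle inequality for $d$. Conversely, two-point choices of $Z$ in (9) imply (14). See Appendix F.

**Remark 2.** The payoff $S$ in (12) is an instance of (1). Take $D_1=e^y$, $D_2\equiv1$, $c_1\ell_1(e^y)=\varphi^*(y)-y$ and $\ell_2(e^y)=1-\varphi^*(y)$. In general, these losses differ from the original ones.

They need not differ when $d$ is differentiable, the suprema in (2) are attained, and the $L_y$, $y\in I$, are tangents to a fixed multiple of $d$. Then $L_y$ is the original payoff of the two outputs that are optimal at the point of tangency, up to a fixed scale and shift. Thus the certificates in Theorems 3 and 4 can be played with the original losses and both discriminators.

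**Remark 3.** A D2 $\alpha$-GAN has bounded $d$ exactly when $\alpha_1<1<\alpha_2$. In that range, [4, Theorem 1] shows that $d$ is a positive combination of $\beta p+(1-\beta)q-p^\beta q^{1-\beta}$ and its reverse, where $\beta=\alpha_1(\alpha_2-1)/(\alpha_2-\alpha_1)\in(0,1)$. So (14) holds and part 3 of Theorem 2 applies. Outside that range, which excludes the original D2 GAN, no finite factor is attainable.

## V. Examples

Let $g(u)=d(u,1)$. The next theorem reduces (8) to a maximization in one variable. Its certificate clips the likelihood ratio, an idea that goes back to Huber's robust test [17].

**Theorem 4.** *Let $d$ be bounded, and let $g''$ be continuous and positive on $(0,\infty)$. Suppose that $\psi(x)=\log(e^xg''(e^x))$ is concave. Suppose also that $\psi$ is nonincreasing or that $d$ is symmetric. Then*
$$C^*=\max_{q>0}\frac{2A+Bq}{A+d(1,q)}.\tag{15}$$
*Define $u_-<1<u_+$ by $C^*g'(u_-)=-(C^*-2)A$ and $C^*g'(u_+)=A$. The maximum of the tangents to $C^*d$ at the ratios $p/q\in[u_-,u_+]$ is a $C^*$-certificate.*

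*Proof sketch.* The function $z\mapsto d(z,q)-Cd(z,q')$ changes curvature at most once, which identifies the worst $Z$ in (9). See Appendix G.

With $\tau=(1+\sqrt5)/2$, we obtain the following values.

| Divergence | $d(p,q)$ | $C^*$ | $[u_-,u_+]$ |
|---|---|---|---|
| Squared Hellinger | $(\sqrt p-\sqrt q)^2$ | $2+\sqrt2\approx3.414$ | $[1/2,\,2]$ |
| Jensen–Shannon | $p\log\frac{2p}{p+q}+q\log\frac{2q}{p+q}$ | $\frac1{1-\log_2\tau}\approx3.271$ | $[1/\tau,\,\tau]$ |
| Symmetric $\chi^2$ | $\frac{(p-q)^2}{p+q}$ | $\frac{11+8\sqrt2}7\approx3.188$ | $[1/\sqrt2,\,\sqrt2]$ |
| Power, $0<\beta<1$ | $\beta p+(1-\beta)q-p^\beta q^{1-\beta}$ | $\frac1{1-2^{-\beta}}$ | $[1/2,\,2^{\beta/(1-\beta)}]$ |

The fast rate of Theorem 2 applies in all four cases. For the symmetric $\chi^2$ divergence, the previous bounds for two hypotheses were $3$ and $6+4\sqrt2$ [14].

## VI. Discussion

The exact reduction of [4] never survives sampling in the worst case: the factor 1 becomes $C^*\ge2$. This lower bound applies to every selection rule, so no discriminator architecture can avoid it.

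Our upper bounds are statistical. They use likelihood ratios between generators, and we make no claim about running time or gradient training. Theorem 1 extends to an infinite class by applying it to a finite Hellinger $\epsilon$-net, which adds at most $2\epsilon$ to (7).

Theorem 3 answers the question of [9] for rules that return a member of the class, with a sample size that depends on the class only through $M$. Rules that may return other distributions are not covered. For general $(\alpha_1,\alpha_2)$, we have the formula (8) but no closed form.

## Appendix

### A. Proof of Lemma 1

Since $1/(2+\sqrt2)=1-\sigma$, the left side of (6) minus the right side is
$$(\sigma+1/t-1/t')p+(\sigma-t')q+tq'-2\sqrt p\,\big(\sqrt{q'}-(1-\sigma)\sqrt q\big).$$
The coefficient of $p$ is nonnegative for all $t,t'\in I$, which settles the case $q=q'=0$. By homogeneity, and by letting $r\to\infty$ for $q=0<q'$, we may assume $(q,q')=(1,r)$.

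Put $X=\sigma+1/t$, $Y=\sigma+tr$, $a=X-1/t'\ge0$ and $b=Y-t'$. It suffices to prove
$$b\ge0\quad\text{and}\quad\sqrt{ab}-\sqrt r\ge\sigma-1,\tag{16}$$
because then $ap+b\ge2\sqrt{abp}$ gives (6). There are three cases.

- If $t'=\sqrt{Y/X}$, then $b=t'^2a\ge0$ and $\sqrt{ab}=\sqrt{XY}-1$. The Cauchy–Schwarz inequality gives $\sqrt{XY}\ge\sigma+\sqrt r$.
- If $\sqrt{Y/X}<\sigma$, then $a=1/t-\sigma$ and $b=tr$. Here $\sqrt{ab}-\sqrt r=\sqrt r(\sqrt{1-\sigma t}-1)$ is nonincreasing in $r$. So (16) follows from the first case at the right endpoint of this range of $r$.
- If $\sqrt{Y/X}>2\sigma$, then $a=1/t$ and $b=tr-\sigma$. Both $b$ and $\sqrt{ab}-\sqrt r=\sqrt{r-\sigma/t}-\sqrt r$ increase with $r$. So (16) follows from the first case at the left endpoint.

Finally, for finite $r$, the derivative of $\log\sqrt{Y/X}$ with respect to $\log t$ is
$$\frac12\Big(\frac{tr}{\sigma+tr}+\frac1{1+\sigma t}\Big)\in\Big[0,\frac56\Big],$$
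since $\sigma t\ge1/2$. Clipping preserves the Lipschitz bound, and $\Gamma(\cdot,\infty)$ is constant. ∎

### B. Proof of Theorem 1

We first record a deviation bound that is also used for Theorem 2.

**Lemma 4.** *Fix $y$ and $Q$, and let $K_0\ge1$, $\Delta\ge0$ and $x>0$. Suppose that $|a|,|b|\le K_0$ and*
$$v:=\mathbb E_P[a(y)^2]+\mathbb E_Q[b(y)^2]\le K_0(\Delta+S^-).$$
*Then, with probability at least $1-2e^{-x}$, for all $\theta\in(0,1]$,*
$$|\hat S-S|\le\theta(\Delta+\hat S^-)+\frac{Kx}{n\theta},$$
*where $K$ depends only on $K_0$.*

*Proof.* The statistic $\hat S$ averages $n$ i.i.d. variables bounded by $2K_0$, each of variance at most $v$. By Bernstein's inequality, with the stated probability,
$$|\hat S-S|\le\sqrt{\frac{2vx}n}+\frac{4K_0x}n\le\frac{\theta v}{2K_0}+\frac{5K_0x}{n\theta}.$$
Insert $v\le K_0(\Delta+\hat S^-+|\hat S-S|)$ and rearrange. ∎

For a discriminator $t$, let $\xi=\sqrt{p/t}-\sqrt{tq}$. Then $\int\xi^2d\nu=H^2-S$, and
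$$p(1-1/t)^2\le2(\sqrt p-\sqrt q)^2+2\xi^2/t,\qquad q(1-t)^2\le2(\sqrt p-\sqrt q)^2+2t\xi^2.$$
Since $2(t+1/t)\le5$ on $I$, we get $v\le9H^2-5S$. So Lemma 4 applies with $\Delta=H^2(P,Q)$.

Let $\rho$ be the quantity under the last square root in (7). A union bound over at most $M^{2k+1}$ pairs shows that, with probability at least $1-\delta$,
$$|\hat S(t,Q)-S(t,Q)|\le\theta\big(H^2(P,Q)+\hat S(t,Q)^-\big)+K\rho/\theta\tag{17}$$
for all $t\in\mathcal D_k$, $Q\in\mathcal Q$ and $\theta\in(0,1]$. We work on this event.

By (4), $\hat Q=Q_i$ minimizes $\max_{t\in\mathcal D_k}\hat S(t,Q)$. Let $Q_j$ be closest to $P$, and put $h=H(P,Q_j)$ and $\hat h=H(P,Q_i)\ge h$. Let $t\in\mathcal D_k$ maximize $\hat S(\cdot,Q_j)$, with value $J$. Since $\Gamma(1,1)=1$, the constant 1 belongs to $\mathcal D_k$, and so $J\ge0$.

Let $t'=\Gamma(t,r_{ij})\in\mathcal D_{k+1}$. Delete its first layer to obtain $t''\in\mathcal D_k$. Lemma 1 gives $|\log t'-\log t''|\le(5/6)^k\log\sqrt2$, and hence
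$$|S(t',Q_i)-S(t'',Q_i)|\le2\sqrt2\,(5/6)^k\log\sqrt2\le\rho .$$
The choice of $Q_i$ gives $\hat S(t'',Q_i)\le J$. Using (17) and $x+\theta x^-\le x^+$, we obtain
$$S(t'',Q_i)\le J+\theta\hat h^2+K\rho/\theta,\qquad S(t,Q_j)\ge J-\theta h^2-K\rho/\theta .$$
Integrating (6) now yields
$$\frac{\hat h^2}{2+\sqrt2}-h^2\le S(t',Q_i)-S(t,Q_j)\le2\theta\hat h^2+K\rho/\theta .$$
If $\hat h^2\le\rho$, then (7) is immediate. Otherwise take $\theta=\sqrt\rho/\hat h$. This gives $\hat h^2\le(2+\sqrt2)h^2+K\sqrt\rho\,\hat h$, which implies (7). ∎

### C. Proof of Lemma 2

Let $Z_N$ equal $N$ with probability $1/N$, and $0$ otherwise. Then
$$\mathbb E\,d(Z_N,q)=d(1,q/N)+(1-1/N)Bq\longrightarrow A+Bq.\tag{18}$$
Let $(Z,U,U')$ be $(Z_N,2,0)$ or $(1,0,2)$ with equal probability. Then $\mathbb E\,d(Z,U)\to A+B>0$. Subadditivity gives $d(1,2)\le B$, so $\mathbb E\,d(Z,U')\le(A+B)/2$. Thus $C^*\ge2$.

If $\phi$ is a $C$-certificate, apply (9) to an admissible triple conditionally on $(U,U')$. This gives
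$$\mathbb E[d(Z,U)-Cd(Z,U')]\le\mathbb E\,\phi(1,U)-\mathbb E\,\phi(1,U')=0,$$
so $C\ge C^*$.

Conversely, let $C^*\le C<\infty$. Define
$$w(q,q')=\sup_Z\mathbb E[d(Z,q)-Cd(Z,q')],$$
where $Z\ge0$ is finitely valued with mean 1. This is finite, and it is convex and lower semicontinuous in $q$. For a cycle $c=(q_1,\dots,q_m)$ with $q_{m+1}=q_1$, put
$$W(c)=\sum_lw(q_l,q_{l+1}),\qquad E(c)=\sum_l(q_l-1).$$

If $E(c)=0$, take a uniformly random edge as $(U,U')$ and a nearly optimal $Z$ on each edge. This triple is admissible, so $W(c)\le0$.

If $E(c)>0>E(c')$, do the same with edge probabilities proportional to $1/E(c)$ on $c$ and to $1/|E(c')|$ on $c'$. This gives $W(c)/E(c)\le W(c')/E(c')$.

Cycles of both signs exist. Hence there is a real $\mu$ with $W(c)\le\mu E(c)$ for every cycle. Replace $d(p,q)$ by $d(p,q)+\frac\mu{C-1}(q-p)$. This changes $W$ to $W-\mu E$, so now every cycle has $W\le0$. One-point cycles with $Z\equiv1$ show that the new $d$ is nonnegative, so it is a normalization.

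Define
$$\phi(1,q)=\sup\Big\{\sum_{l=0}^{m-1}w(q_l,q_{l+1}):\ m\ge1,\ q_0=q,\ q_m=1\Big\}.$$
The one-edge chain gives $\phi(1,q)\ge d(1,q)$. Closing any chain into a cycle gives $\phi(1,q)\le-w(1,q)\le Cd(1,q)$. Prepending an edge gives $\phi(1,q)\ge w(q,q')+\phi(1,q')$, which is (9).

The function $\phi(1,\cdot)$ is convex and lower semicontinuous, and it has at most linear growth. Therefore $p\,\phi(1,q/p)$ extends to a continuous convex function on $[0,\infty)^2$, which is the required certificate. ∎

### D. Proof of Lemma 3

The function $\varphi$ is continuous, convex and nonnegative, and $\varphi(1/2)=0$. Choose $s_0\in(0,1/2)$ with
$$\varphi(s_0)\ge(1-\theta/C)\varphi(0),\qquad\varphi(1-s_0)\ge(1-\theta/C)\varphi(1).$$
Let $I$ be the set of subgradients of $\varphi$ at points of $[s_0,1-s_0]$. It is a compact interval containing 0.

On $[s_0,1-s_0]$, we have $\max_{y\in I}L_y(s,1-s)=\varphi(s)$. For $s<s_0$, a supporting line at $s_0$ has value at least $\varphi(s_0)\ge(1-\theta/C)\varphi(s)$. The other end is treated in the same way. Hence $\max_{y\in I}L_y\ge(1-\theta/C)\phi\ge\phi-\theta d$.

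Now take any $I$ with this property. Fix $y\in I$ and $r\in[0,\infty]$, and scale so that $q+q'=1$. Let $Z$ take values in a finite set $F\subset(0,\infty)$, with mean $m$. By (9) and Jensen's inequality,
$$\begin{aligned}\max_{y'\in I}\mathbb E[L_{y'}(Z,q)-L_y(Z,q')]&\ge\phi(m,q)-\theta d(m,q)-\phi(m,q')\\&\ge\mathbb E[(1-\theta)d(Z,q)-Cd(Z,q')].\end{aligned}$$
The difference of the two expectations is continuous, concave in $y'\in I$, and linear in the law of $Z$. Both variables range over compact convex sets, so the maximum and minimum can be exchanged [18]. Thus a single $y'$ satisfies (11) for all $p\in F$.

By compactness of $I$ and the finite intersection property, one $y'$ works for all $p>0$. By continuity it also works for $p=0$. The set of valid triples $(y,r,y')$ is closed, so the least valid $y'$ is lower semicontinuous in $(y,r)$. Take it as $\Gamma(y,r)$. Homogeneity and continuity extend (11) to every nonnegative multiple of $(q,q')$. ∎

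### E. Proof of Theorem 2

**Parts 2 and 3.** Fix $\theta\in(0,1/4]$ with $C(1+5\theta)/(1-2\theta)\le C+\eta$, and take $I$ and $\Gamma$ from Lemma 3. We claim that, with probability at least $1-\delta$,
$$|\hat S(y,Q)-S(y,Q)|\le\theta\big(\mathbf D(P\|Q)+\hat S(y,Q)^-+k\lambda\big)\tag{19}$$
for all $k\ge0$, $y\in\mathcal D_k$ and $Q\in\mathcal Q$.

The case $k=0$ is trivial. For $k\ge1$, allow each pair $(y,Q)$ a failure probability of $2e^{-x_k}$, where $x_k=5k\log(M/\delta)$. These probabilities sum to at most $\sum_{k\ge1}2M^{2k+1}(\delta/M)^{5k}\le\delta$.

For part 2, Hoeffding's inequality bounds the deviation by $K\sqrt{k\log(M/\delta)/n}$. This is at most $\theta k\lambda$ when the constant in $\lambda$ is large enough.

For part 3, both $d(s,1-s)$ and $\varphi(s)$ lie between positive multiples of $(s-\frac12)^2$. Taking $s=\frac12+\kappa y$ in (10), for a small constant $\kappa>0$, gives $\varphi^*(y)\ge y/2+\kappa y^2/2$ on $I$. Therefore
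$$L_y(s,1-s)\le y\big(s-\tfrac12\big)-\frac{\kappa y^2}2\le\frac{(s-\frac12)^2}\kappa-\frac{\kappa y^2}4 .$$
Put $s=p/(p+q)$, multiply by $p+q$ and integrate. This gives $\int y^2\,d(P+Q)\le K(\mathbf D(P\|Q)+S^-)$. Since $\varphi^*(0)=0$ and the slopes of $\varphi^*$ lie in $[0,1]$, we have $|a(y)|,|b(y)|\le|y|$. Lemma 4 now gives (19) when the constant in $\lambda$ is large enough.

Assume (19). Let $\hat Q=Q_i$ and $\hat o=\mathbf D(P\|Q_i)$, and let $Q_j$ attain $o=\mathrm{opt}$. Let $(k,y)$ attain the maximum in (12) for $Q_j$, and put $J=\hat S(y,Q_j)$. Comparison with depth 0 gives $J\ge k\lambda\ge0$. Also $S(y,Q_j)\le Co$, because $L_y\le\phi\le Cd$. So (19) gives
$$k\lambda\le J\le Co+\theta(o+k\lambda),\qquad\text{and hence}\qquad k\lambda\le2Co .$$

Let $y'=\Gamma(y,r_{ij})\in\mathcal D_{k+1}$. Since $Q_i$ solves (12), we have $\hat S(y',Q_i)\le J+\lambda$. By (19) and $x+\theta x^-\le x^+$,
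$$S(y',Q_i)\le J+\lambda+\theta\big(\hat o+(k+1)\lambda\big),\qquad S(y,Q_j)\ge J-\theta(o+k\lambda).$$
Integrating (11), we obtain
$$(1-\theta)\hat o-Co\le S(y',Q_i)-S(y,Q_j)\le2\lambda+\theta\hat o+5C\theta o .$$
This proves (13).

**Part 1, sufficiency.** If $C^*\le C<\infty$, Lemma 2 supplies a certificate. Since $\mathrm{opt}\le A+B$, it suffices to apply part 2 with $\eta=\epsilon/(2A+2B)$ and $n$ large.

**Part 1, necessity for unbounded $d$.** For $i=1,2$, let $Q_i$ put mass $\zeta$ on the point $i$ and mass $1-\zeta$ on the point 0. Both $\mathbf D(Q_1\|Q_2)$ and $\mathbf D(Q_2\|Q_1)$ are infinite. If $P\in\{Q_1,Q_2\}$, then $\mathrm{opt}=0$, and all samples equal 0 with probability $(1-\zeta)^n$. So every rule errs with probability at least $(1-\zeta)^n/2$ for one of the two choices of $P$. For any $n$, this exceeds $1/3$ when $\zeta$ is small.

**Part 1, necessity for bounded $d$.** Let $1\le C<C^*$. There are $\epsilon\in(0,1)$ and an admissible triple with
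$$\mathbb E\,d(Z,U)>C\,\mathbb E\,d(Z,U')+\epsilon.\tag{20}$$
The laws on the support of $(U,U')$ that have equal marginals form a rational polytope. Move to a nearby rational point, keep the conditional laws of $Z$, and divide $U$ and $U'$ by their common mean. The triple remains admissible, and (20) persists by continuity. We may therefore assume that $(U,U')$ is uniform on a list $(u_l,u'_l)_{l\le m}$, in which $u'$ is a rearrangement of $u$.

Split $[0,1)$ into $m$ equal cells. Let $\mathcal Q$ consist of the densities whose values on the cells are rearrangements of $u$, and let $M=|\mathcal Q|$. Fix any $n$ and any rule. On uniform samples, the rule returns some $Q\in\mathcal Q$ with probability at least $1/M$. Relabel the cells so that $Q$ has the values $u_l$, and let $Q'\in\mathcal Q$ have the values $u'_l$.

Split each cell into $N$ equal intervals. On each interval of cell $l$, place a step function whose value at a uniform point has the law of $Z$ given $(U,U')=(u_l,u'_l)$. Shift these step functions cyclically within their intervals, independently and uniformly. The result is the density of a random distribution $P$. For every choice of shifts, each interval has mass $1/(mN)$, and
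$$\mathbf D(P\|Q)=\mathbb E\,d(Z,U),\qquad\mathrm{opt}\le\mathbf D(P\|Q')=\mathbb E\,d(Z,U').$$

The intervals visited by the samples have the same law as under uniform sampling. Given that they are distinct, averaging over the shifts makes the positions within them independent and uniform. So the averaged sample law is within total variation $n^2/N$ of the uniform one.

For large $N$, some $P$ therefore makes the rule return $Q$ with probability greater than $1/(2M)$. By (20), this output violates the guarantee. Since $M$ and $\epsilon$ do not depend on $n$, the factor $C$ is not attainable. ∎

### F. Proof of Theorem 3

By convexity, $d$ is nondecreasing as either argument moves away from the other. In particular, $\omega_1$ and $\omega_2$ are nondecreasing. For $x\in[0,1]$, put $m=1-x/2$ and $x'=x/(2-x)\ge x/2$. Homogeneity gives
$$d(m,1)=\omega_1(x/2),\quad d(1,m)=\omega_2(x/2),\quad d(1-x,m)=m\,\omega_1(x'),\quad d(m,1-x)=m\,\omega_2(x').\tag{21}$$

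**Sufficiency.** Taking $x=1$ in (14) shows that $d$ is bounded. By (14) and monotonicity, $d$ is within constant factors of the symmetric function $\bar d(p,q)=d(\min(p,q),\max(p,q))$.

If $z\le m$, then $\bar d(z,1)\ge d(m,1)$. If $z\ge m$, then $\bar d(1-x,z)\ge d(1-x,m)$. By (21) and (14), both lower bounds are at least $\bar d(1-x,1)/(2K)$. Hence, by homogeneity,
$$\bar d(p,q)\le2K\big(\bar d(p,z)+\bar d(z,q)\big)\qquad\text{for all }p,q,z\ge0 .$$
Applying this twice gives a constant $K'\ge1$ with
$$d(z,q)\le K'\big(d(z,q')+d(1,q')+d(1,q)\big).$$
If $\mathbb EZ=1$, then $d(1,q')\le\mathbb E\,d(Z,q')$, and so
$$\mathbb E[d(Z,q)-3K'd(Z,q')]\le K'd(1,q)-K'd(1,q').$$
Thus $K'd$ is a $3K'$-certificate.

**Necessity.** Let $C=C^*<\infty$, and use the normalization from Lemma 2. By (9) and $0\le\phi\le Cd$,
$$\mathbb E\,d(Z,q)\le C\,\mathbb E\,d(Z,q')+C\,d(\mathbb EZ,q).$$
Let $Z$ be uniform on $\{s,t\}=\{1-x,1\}$, in either order. The choices $(q,q')=(t,m)$ and $(q,q')=(m,t)$ give
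$$d(s,t)\le C\big(d(s,m)+d(t,m)+2d(m,t)\big),\qquad d(s,m)+d(t,m)\le C\,d(s,t).$$
With $\Omega=\omega_1+\omega_2$, these inequalities and (21) imply
$$\Omega(x)\le8C\,\Omega(x'),\qquad\Omega(x/2)\le2C\min\{\omega_1(x),\omega_2(x)\}.\tag{22}$$

We have $\Omega(x)>0$ for some $x<1$, and the iterates of $x\mapsto x'$ from that point tend to 0. So $\Omega>0$ on $(0,1]$.

For $x\le1/2$ we have $x'\le2x/3$, and four iterations give $\Omega(x)\le K\Omega(x/4)$. For $x\ge1/2$ the same bound follows from boundedness and positivity. Combining it with the second inequality of (22) at $x/2$ proves (14). ∎

### G. Proof of Theorem 4

We use the following fact. Let $F$ be continuous on $[0,\infty)$ with $F(z)=o(z)$ as $z\to\infty$. Suppose that $F$ is concave up to some $z_0\in[0,\infty]$ and convex afterwards. Then
$$\mathbb EF(W)\le\max_{[0,1]}F\qquad\text{for all finitely valued }W\ge0\text{ with }\mathbb EW\le1.\tag{23}$$
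Indeed, $F$ is nonincreasing on its convex part. So $z\mapsto\max_{[0,z]}F$ is a concave nondecreasing majorant of $F$, and Jensen's inequality applies.

**The candidate.** The ratio in (15) tends to 1 as $q\to0$ or $q\to\infty$, and it exceeds 2 at $q=1$. So it has a maximum $C>2$ at some $q_0$. By homogeneity,
$$Cd(p,q)\ge Bq-(C-2)Ap,$$
with equality at $p/q=1/q_0$. This linear form is therefore the tangent at $u_-=1/q_0$. The point $u_+$ exists because $g'$ increases continuously from 0 to $A$ on $[1,\infty)$.

Let $\phi$ be the maximum of the tangents to $Cd$ at ratios in $[u_-,u_+]$. Then $\phi\le Cd$, and the slopes of $\phi$ in $p$ lie in $[-(C-2)A,A]$. We also have $\phi\ge d$:

- On $[u_-,u_+]$, we have $\phi(\cdot,1)=Cg\ge g$.
- Beyond $u_+$, the slope of $\phi(\cdot,1)$ is $A\ge g'$.
- On $[0,u_-]$, the function $\phi(\cdot,1)$ is affine and dominates the convex function $g$ at both endpoints, since $\phi(0,1)=B=g(0)$.

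If $d$ is symmetric, then $A=B$, and $Ap-(C-2)Aq$ is the tangent at the ratio $q_0$. So $u_+=1/u_-$, and $\phi$ is symmetric.

**Verification of (9).** By continuity, assume $q,q'>0$. Let $\mathbb EZ=1$ and $G(z)=d(z,q)-Cd(z,q')$. Then
$$zG''(z)=e^{\psi(\log(z/q))}-Ce^{\psi(\log(z/q'))}.$$
Since $\psi$ is concave, $G$ is concave and then convex if $q\ge q'$. It is convex and then concave if $q<q'$. Either piece may be empty.

If $q\ge q'$, apply (23) to $F(z)=G(z)+(C-1)Az$. For some $z\in[0,1]$,
$$\mathbb EG(Z)\le G(z)-(C-1)A(1-z)\le\phi(z,q)-\phi(z,q')-(C-1)A(1-z).$$
By the slope bounds, this is at most $\phi(1,q)-\phi(1,q')$.

If $q<q'$ and $\psi$ is nonincreasing, then $G$ is concave. Hence $\mathbb EG(Z)\le G(1)\le\phi(1,q)-\phi(1,q')$.

If $q<q'$ and $d$ is symmetric, let
$$F(w)=w\big(G(1/w)-G(0)\big)=d(1,wq)-Cd(1,wq')-wA(q-Cq').$$
Since $F''(w)=w^{-3}G''(1/w)$, the function $F$ satisfies the hypotheses of (23). Let $W=1/z$ with probability $z\Pr[Z=z]$, for each positive value $z$ of $Z$. Then $\mathbb EW\le1$ and $\mathbb EG(Z)=G(0)+\mathbb EF(W)$. So, for some $w\in[0,1]$,
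$$\begin{aligned}\mathbb EG(Z)&\le\phi(1,wq)-\phi(1,wq')+(1-w)A(q-Cq')\\&\le\phi(1,q)-\phi(1,q')+(1-w)A(C-1)(q-q').\end{aligned}$$
The second line uses the slope bounds in the second variable, and its last term is nonpositive. Thus $\phi$ is a $C$-certificate, and $C^*\le C$.

**Lower bound.** The normalization is unique, so Lemma 2 gives a $C^*$-certificate for $d$. Add the two instances of (9) with arguments $(Z_N,q,0)$ and $(1,0,q)$. By (18),
$$2A+Bq\le C^*\big(A+d(1,q)\big).$$
Hence $C^*\ge C$.

**The table.** Formula (15) is equivalent to
$$1-\frac1{C^*}=\max_{q>0}\frac{A+Bq-d(1,q)}{2A+Bq}.$$

- For the power divergence, $ug''(u)\propto u^{\beta-1}$. The ratio is $q^{1-\beta}/(2\beta+(1-\beta)q)$. By the weighted AM–GM inequality, its maximum is $2^{-\beta}$, at $q=2$. The Hellinger case is $\beta=1/2$.
- For the Jensen–Shannon divergence, $ug''(u)=1/(1+u)$ and $A=B=\log2$. The numerator is $\min_{0<s<1}(-\log s-q\log(1-s))$. The choice $s=\tau^{-2}$ bounds it by $(2+q)\log\tau$, with equality at $q=\tau$.
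- For the symmetric $\chi^2$ divergence, $ug''(u)=8u/(1+u)^3$. The ratio is $4q/((1+q)(2+q))$, with maximum $12-8\sqrt2$ at $q=\sqrt2$.

In each case, the expression for $ug''(u)$ verifies the hypotheses, and the clipping points follow from their defining equations. ∎
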